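# Functional central limit theorem with mean-uncertainty under limited randomization

Claude

*Autonomous unpublished manuscript*

**Abstract.** Guo and Li proved that a sequence with mean-uncertainty, centred by its conditional means, converges to a $G$-Brownian motion. Its upper variance can exceed the variance of every law generating the model. The excess comes from hidden randomization, and we ask how much randomness it takes. We consider finitely many distinct laws (arms) with finite variances and means that are not all equal. We obtain the functional central limit theorem when the randomness available for $n$ rounds is $nh$, measured by the number of seeds, the entropy of the seed, or the expected number of fair bits. The limit of Guo and Li appears exactly when $h$ reaches an explicit mutual information $h^*$. For $0<h<h^*$ the limits are not $G$-expectations. The entropy limit is an insider problem governed by minimum variance unbiased estimation. For arms with a common positive variance, we compute the largest third moment under each limit as $h\to0$. As an application, the three limits are different for two Gaussian arms of equal variance when $h$ is small.

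## 1 Introduction

A sublinear expectation does not distinguish a set of probability measures from its convex hull. The set of priors is therefore usually taken to be convex. Nothing is lost by doing so in Peng's central limit theorem (CLT) [16] or in its functional versions (Dolinsky, Nutz and Soner [7], Zhang [19]). The situation changes when the means are uncertain.

Guo and Li [10] (see also Li [14]) proved the following functional CLT with mean-uncertainty. Let $\mathcal P_0$ be a convex, weakly compact set of laws on $\mathbb R$ with uniformly integrable second moments. Let $\mathcal P$ consist of the laws of sequences $(X_i)$ whose probability kernels all lie in $\mathcal P_0$. Put $\mathcal F_i=\sigma(X_1,\dots,X_i)$, and let $S_P=S_P^{(n)}$ be the polygon on $[0,1]$ with
$$S_P(i/n)=\frac1{\sqrt n}\sum_{j\le i}\big(X_j-E_P[X_j|\mathcal F_{j-1}]\big).$$
Then, for every continuous $\varphi:C([0,1])\to\mathbb R$ of linear growth,
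$$\lim_{n\to\infty}\sup_{P\in\mathcal P}E_P[\varphi(S_P)]=\mathbb E^{\mathcal P_\Theta}[\varphi]:=\sup_{P\in\mathcal P_\Theta}E_P[\varphi].\tag{1.1}$$
Here $\Theta=[\underline V,\overline V]$ is the range of the variance on $\mathcal P_0$. The set $\mathcal P_\Theta$ consists of the laws of continuous martingales $B$ with $B_0=0$ and $d\langle B\rangle_t/dt\in\Theta$, so the right side is a $G$-expectation.

Since the centring depends on $P$, convexity matters in (1.1). Suppose that $\mathcal P_0$ is the convex hull of finitely many laws, the arms of a bandit. Every $P\in\mathcal P$ is then a mixture of laws of pure strategies. If two arms pay the constants $0$ and $1$, then $S_P=0$ for every pure strategy, although $\overline V=1/4$. This suggests the question studied here:

*How many pure strategies must be mixed to obtain (1.1), and what is the limit when there are fewer?*

We answer it for any finite family of distinct arms with finite variances and means that are not all equal. Theorem 3.3 gives the limit under each of three constraints:

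- at most $e^{nh}$ pure strategies are mixed;
- the mixing weights have Shannon entropy at most $nh$;
- at most $nh/\log2$ fair bits are read on average during the play.

It also gives the limit for prescribed weights whose normalized self-information has a limit law with no atom at $0$.

In all cases, variance is paid for with the mutual information between the arm and the reward. The first constraint bounds the total cost almost surely, and the third bounds it in expectation. The entropy constraint leads to a different object. The limit splits into two orthogonal martingales, $B=M+N$. The cost is bounded by a random budget, which may anticipate $M$ but must leave $N$ a martingale. The variance rate of $M$ is that of the best unbiased estimator of the mean of the arm played.

The difference is visible in one moment. For the arms $\mathcal N(0,1)$ and $\mathcal N(\Delta,1)$ with $\Delta\neq0$, the largest values of $E[B_1^3]$ under the three limits are asymptotic, as $h\downarrow0$, to
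$$\frac{3\kappa h}{\sqrt{2\pi}},\qquad 3\kappa h\sqrt{\frac{2\Delta^2}{e^{\Delta^2}-1}\log\frac1h},\qquad 3\kappa h\sqrt{2\log\frac1h},\tag{1.2}$$
with the same explicit constant $\kappa$.

The closest limit theorems concern the two ends of the scale. Formula (1.1) corresponds to unlimited randomness. Chen, Epstein and Zhang [5] treated pure strategies and terminal values, and found that only the means and variances of the arms matter. In game theory, Neyman and Okada [15] and Gossner and Vieille [9] determined long-run average payoffs under entropy constraints. The function $v(h)$ of Section 4 is the analogue of their concave envelopes. That mutual information is the price of simulating a given output law is the principle of channel resolvability, due to Wyner [17] and Han and Verdú [11]. See Yagi and Han [18] for variable-length versions and Bastani Parizi and Telatar [3] for feedback. We do not know of an earlier CLT under a randomness constraint. Its new feature is that the amount of randomness spent depends on the Gaussian fluctuations of the path.

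We borrow three tools: soft covering [17, 11, 6], the Hellinger process [12], and Föllmer's drift [8]. The last is used as the insider of Kyle [13] and Back [1] uses his orders, to steer a process without changing its public law.

Section 2 describes the model and proves two estimates. Section 3 contains the functional CLT. Section 4 compares the limits, and Section 5 treats the two-armed bandit. The soft covering lemma is proved in the Appendix.

## 2 Seeded strategies on the canonical space

### 2.1 Strategies with limited randomness

Throughout, $(\mu_a)_{a\in\mathcal A}$ is a finite family of distinct laws on $\mathbb R$ with $K=\max_a\int x^2d\mu_a<\infty$. Their variances are $\sigma_a^2$, and their means $m_a$ are not all equal. Put $\lambda=\sum_a\mu_a$ and choose densities $f_a=d\mu_a/d\lambda\ge0$ with $\sum_af_a=1$.

Let $\Sigma$ be the simplex of probability vectors on $\mathcal A$, with vertices $\mathbf 1_a$. For $\pi\in\Sigma$, the mixture $\mu_\pi=\sum_a\pi_a\mu_a$ has density $f_\pi$, mean $m(\pi)$ and variance $V(\pi)$. Thus $\mathcal P_0=\{\mu_\pi:\pi\in\Sigma\}$, $\overline V=\max V$ and $\underline V=\min_a\sigma_a^2$.

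A *strategy* for $n$ rounds consists of a random *seed* $U$ in a standard Borel space and Borel maps $\alpha_i(u,x_1,\dots,x_{i-1})\in\mathcal A$. Given $U=u$, the rewards $X=(X_1,\dots,X_n)$ have the $\lambda^{\otimes n}$-density
$$p_u(x)=\prod_{i\le n}f_{\alpha_i(u,x_1,\dots,x_{i-1})}(x_i).$$
The strategy is *pure* if $U$ is constant. The law $P$ of $X$ has density $p(x)=E[p_U(x)]$.

Let $A_i$ be the arm played in round $i$, and $\pi_i$ its conditional law given $\mathcal F_{i-1}$. Then $P$ has kernels $\mu_{\pi_i}$, so $E_P[X_i|\mathcal F_{i-1}]=m(\pi_i)$. Conversely, any kernels in $\mathcal P_0$ can be realized by drawing each arm with a fresh uniform variable. Unrestricted seeds therefore give exactly the $n$-dimensional marginals of $\mathcal P$.

We restrict the seed in two ways.

*Discrete seeds.* For a probability $w$ on $\mathbb N$, let $\mathcal P_n(w)$ be the set of laws $P$ of strategies with $U\sim w$. Put $L=\log(1/w(U))$, so that $E[L]$ is the entropy $H(w)$. Define
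$$\mathcal P_n^{\rm num}(h)=\bigcup_{\#\operatorname{supp}w\le e^{nh}}\mathcal P_n(w),\qquad \mathcal P_n^{\rm ent}(h)=\bigcup_{H(w)\le nh}\mathcal P_n(w).$$

*Fair bits.* Here $U$ is an infinite sequence of fair bits, read in order. Before each round the player may read further bits. The decisions to read and the choices of arms depend only on the bits already read and on the past rewards. Put $L=J\log2$, where $J$ is the total number of bits read. Let $\mathcal P_n^{\rm bit}(h)$ be the set of laws of such strategies with $E[L]\le nh$.

In both cases
$$\imath:=\log\frac{p_U(X)}{p(X)}\le L\quad\text{a.s.}\tag{2.1}$$
For discrete seeds this follows from $p\ge w(u)p_u$. For bits, $p_{u'}(x)=p_u(x)$ whenever $u'$ and $u$ share their first $J(u,x)$ bits, and hence $p(x)\ge2^{-J(u,x)}p_u(x)$.

Each of these sets contains all pure laws, so they all define the same sublinear expectation of bounded functions of $X$.

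### 2.2 Variance, information and unbiased estimation

The mutual information between the arm and the reward is
$$I(\pi)=\sum_a\pi_a\mathrm{KL}(\mu_a\|\mu_\pi)=\sum_a\pi_ae(\mathbf 1_a)-e(\pi),\qquad e(\pi)=\int f_\pi\log f_\pi\,d\lambda.$$
It is continuous, is at most $\log|\mathcal A|$, and vanishes exactly at the vertices. We also use the variance of the locally best unbiased estimator of the mean (Barankin [2]):
$$R(\pi)=\inf_{g\in\mathcal E}\operatorname{Var}_{\mu_\pi}(g),\qquad \mathcal E=\Big\{g\in L^2(\lambda):\int g\,d\mu_a=m_a\text{ for all }a\Big\}.$$

**Proposition 2.1.** *The function $R$ is continuous and $0\le R\le V$. For interior $\pi$ there is $\theta(\pi)\in\mathbb R^{\mathcal A}$ with coordinate sum zero such that the functions*
$$\psi_\pi=\sum_a\theta_a(\pi)f_a/f_\pi,\qquad \psi_\pi^\perp(x)=x-m(\pi)-\psi_\pi(x)$$
*are centred and orthogonal under $\mu_\pi$, with variances $R(\pi)>0$ and $V(\pi)-R(\pi)$. The function $\psi_\pi$ is bounded.*

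*Proof.* The identity belongs to $\mathcal E$, so $R\le V$. As an infimum of continuous functions, $R$ is upper semicontinuous. If $\pi'$ is close enough to $\pi$, then $\pi'\ge(1-\varepsilon)\pi$ coordinatewise, which gives $R(\pi')\ge(1-\varepsilon)R(\pi)$. Hence $R$ is continuous.

For interior $\pi$, the functions $f_a/f_\pi$ are bounded and their span contains the constants. Let $\psi_\pi$ be the projection of $x-m(\pi)$ on this span in $L^2(\mu_\pi)$. It is centred, which means that $\sum_a\theta_a=0$. A function $g$ belongs to $\mathcal E$ exactly when $g-m(\pi)$ has projection $\psi_\pi$. So the infimum is attained at $m(\pi)+\psi_\pi$. It is positive because $\mathcal E$ contains no constant. ∎

The arms enter our limits through the compact convex set
$$\Gamma=\operatorname{conv}\{\gamma(\pi):\pi\in\Sigma\}\subset\mathbb R_+^3,\qquad \gamma(\pi)=\big(R(\pi),\,V(\pi)-R(\pi),\,I(\pi)\big).$$

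**Proposition 2.2.** *For every strategy there are $\mathcal F_{i-1}$-measurable variables $c_i$ such that $(R(\pi_i),V(\pi_i)-R(\pi_i),c_i)\in\Gamma$ and*
$$E\Big[\Big(\sum_{i\le n}c_i-\imath\Big)^+\Big]\le K_1\sqrt n,$$
*where $K_1$ depends only on the arms.*

*Proof.* The arms may be affinely dependent, so we use the cheapest representation of each kernel. The function
$$\hat e(\mu)=\min\Big\{\sum_a\pi_ae(\mathbf 1_a):\mu_\pi=\mu\Big\}$$
is polyhedral and convex on the polytope $\mathcal P_0$. Every affine function on $\mathcal P_0$ is the integral of a bounded Borel function. Hence $\hat e(\mu)=\max_b\int b\,d\mu$ for a finite list of bounded functions $b$. Each of them satisfies $\int b\,d\mu_a\le e(\mathbf 1_a)$.

Let $b_i$ be the first maximizer for $\mu_{\pi_i}$, and put $c_i=\hat e(\mu_{\pi_i})-e(\pi_i)$. The triple in the statement equals $\gamma(\pi')$, where $\pi'$ attains $\hat e(\mu_{\pi_i})$. Moreover,
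$$\imath-\sum_ic_i=\sum_i\big[\log f_{A_i}(X_i)-b_i(X_i)\big]+\sum_i\big[b_i(X_i)-\log f_{\pi_i}(X_i)-c_i\big].$$
The first sum is a submartingale for $\mathcal F_i\vee\sigma(U)$, and the second is a martingale for $\mathcal F_i$. All terms have uniformly bounded second moments, because $f\log^2f\le1$ for $0\le f\le1$. The negative part of each sum therefore has expectation $O(\sqrt n)$. ∎

The next estimate shows that the centring is stable in total variation, uniformly in $n$. Write $\|P-P'\|=\sup_F|P(F)-P'(F)|$. Let $d_{BL}$ be the distance between laws defined by the $1$-Lipschitz functions bounded by $1$. The law of $S_P$ is always taken under $P$.

**Proposition 2.3.** *For the laws $P,P'$ of any two strategies for $n$ rounds,*
$$d_{BL}(S_P,S_{P'})\le(10+\sqrt{8K})\,\|P-P'\|^{1/3}.$$

*Proof.* Put $\varrho(\pi,\pi')=1-\int\sqrt{f_\pi f_{\pi'}}\,d\lambda$. By the Cauchy–Schwarz inequality,
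$$(m(\pi)-m(\pi'))^2\le\int(\sqrt{f_\pi}-\sqrt{f_{\pi'}})^2d\lambda\int x^2(\sqrt{f_\pi}+\sqrt{f_{\pi'}})^2d\lambda\le8K\varrho(\pi,\pi').\tag{2.2}$$
Fix everywhere defined versions of $\pi_i$ and $\pi_i'$, and let $\bar\varrho=\sum_i\varrho(\pi_i,\pi_i')$. Then $\|S_P-S_{P'}\|_\infty\le\sqrt{8K\bar\varrho}$.

Let $\delta=\|P-P'\|>0$ and $\Lambda=\sqrt{p'/p}$. Since $(1-\varrho)e^\varrho\le1$, successive conditioning gives $E_P[\Lambda e^{\bar\varrho}]\le1$. Also $E_P[\Lambda]\ge\int p\wedge p'=1-\delta$. It follows that $E_P[\Lambda\bar\varrho]\le\delta$. As $P(\Lambda<1/2)\le4\delta/3$, we get
$$P(\bar\varrho>\delta^{2/3})\le\tfrac43\delta+2\delta^{1/3}\le4\delta^{1/3}.$$
Thus $d_{BL}(S_P,S_{P'})\le\sqrt{8K}\,\delta^{1/3}+8\delta^{1/3}+2\delta$. ∎

## 3 Functional central limit theorem with limited randomness

### 3.1 Representation of the limits

**Definition 3.1.** An *admissible system* consists of a probability space with a filtration $(\mathcal H_t)_{t\le1}$, a progressively measurable $\Gamma$-valued control $\gamma_t=(r_t,s_t,c_t)$, and continuous martingales $M,N$ starting from $0$ with
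$$d\langle M\rangle_t=r_t\,dt,\qquad d\langle N\rangle_t=s_t\,dt,\qquad\langle M,N\rangle=0.$$
Its *path* is $B=M+N$, and its *cost* is $C_t=\int_0^tc_{t'}\,dt'$. A *budget* for the system is a $[0,\infty]$-valued random variable $Z$ such that $C_1\le Z$ a.s. and $N$ is a martingale for $\mathcal H_t\vee\sigma(Z)$.

Taking suprema over all admissible systems, we define the sublinear expectations
$$\begin{aligned}
\mathbb E_\nu[\varphi]&=\sup\{E[\varphi(B)]:\text{there is a budget with law }\nu\},\\
\mathbb E_h^{\rm num}[\varphi]&=\sup\{E[\varphi(B)]:C_1\le h\text{ a.s.}\},\\
\mathbb E_h^{\rm ent}[\varphi]&=\sup\{E[\varphi(B)]:\text{there is a budget with }E[Z]\le h\},\\
\mathbb E_h^{\rm bit}[\varphi]&=\sup\{E[\varphi(B)]:E[C_1]\le h\}.
\end{aligned}$$
Clearly $\mathbb E_h^{\rm num}\le\mathbb E_h^{\rm ent}\le\mathbb E_h^{\rm bit}\le\mathbb E^{\mathcal P_\Theta}$.

Two of these can be described without the splitting. The cost of the variance $v\in\Theta$ is the continuous convex function
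$$\Phi(v)=\min\{c:(r,s,c)\in\Gamma,\ r+s=v\}.$$

**Proposition 3.2.** *$\mathbb E_h^{\rm num}$ is the upper expectation of those $P\in\mathcal P_\Theta$ under which $\int_0^1\Phi(d\langle B\rangle_t/dt)\,dt\le h$ almost surely. The same holds for $\mathbb E_h^{\rm bit}$ with the bound imposed in expectation.*

*Proof.* In an admissible system $\Phi(r_t+s_t)\le c_t$, which gives one inclusion. Conversely, let $d\langle B\rangle_t=v_t\,dt$ with $v_t\in\Theta$. Choose $(r_t,s_t,\Phi(v_t))\in\Gamma$ with $r_t+s_t=v_t$ and with $r_t$ minimal. With an independent Brownian motion $W$ and the convention $0/0=0$, put
$$M=\int\frac rv\,dB+\int\sqrt{\frac{rs}v}\,dW,\qquad N=B-M.$$
These martingales have the required brackets. ∎

### 3.2 The limit theorem

**Theorem 3.3.** *Let the arms be as in Section 2.1, and let $\varphi:C([0,1])\to\mathbb R$ be continuous with linear growth.*

*(i) Suppose that, for $U\sim w_n$, the law of $\frac1n\log(1/w_n(U))$ converges weakly on $[0,\infty]$ to a law $\nu$ with $\nu(\{0\})=0$. Then*
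$$\lim_{n\to\infty}\sup_{P\in\mathcal P_n(w_n)}E_P[\varphi(S_P)]=\mathbb E_\nu[\varphi].$$

*(ii) For every $h>0$ and $\bullet\in\{\rm num,ent,bit\}$,*
$$\lim_{n\to\infty}\sup_{P\in\mathcal P_n^\bullet(h)}E_P[\varphi(S_P)]=\mathbb E_h^\bullet[\varphi].$$

Doob's inequality gives $E_P\|S_P\|_\infty^2\le4\overline V$, and the same bound holds for admissible paths. Convergence in law therefore implies convergence of the expectations of $\varphi$. We prove the two inequalities separately.

### 3.3 The first inequality

**Proposition 3.4.** *For each $n$ take a strategy with law $P_n$, using either a discrete seed or fair bits. Every subsequence has a further subsequence along which $(S_{P_n},L/n)\Rightarrow(B,Z)$, where $B$ is the path of an admissible system with $C_1\le Z$. If the seeds are discrete, then $Z$ is a budget.*

*Proof.* For each $\varepsilon>0$, the open sets $\{\pi:\operatorname{Var}_{\mu_\pi}(g)<R(\pi)+\varepsilon\}$, $g\in\mathcal E$, cover $\Sigma$. Take finite subcovers and let $\varepsilon=\varepsilon_n$ tend to $0$ slowly. This gives finite sets $\mathcal E_n\subset\mathcal E$ such that
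$$\min_{g\in\mathcal E_n}\operatorname{Var}_{\mu_\pi}(g)\le R(\pi)+\varepsilon_n\ \text{ for all }\pi,\qquad\max_{g\in\mathcal E_n}\int_{\{|g|>n^{1/4}\}}g^2\,d\lambda\to0.\tag{3.1}$$
Let $g_i$ be the first minimizer for $\pi_i$. Define polygons $M^n,N^n,\Upsilon^n$ starting from $0$ by their $i$-th increments
$$\frac{g_i(X_i)-m(\pi_i)}{\sqrt n},\qquad\frac{X_i-g_i(X_i)}{\sqrt n},\qquad\frac1n\big(R(\pi_i),V(\pi_i)-R(\pi_i),c_i\big),$$
with $c_i$ from Proposition 2.2. Then $S_{P_n}=M^n+N^n$. At the grid times, $M^n$ and $N^n$ are $\mathcal F_i$-martingales. Since $x-g_i(x)$ has mean zero under every arm, $N^n$ is also a martingale for $\mathcal F_i\vee\sigma(U)$.

For every real $t$, the function $g_i+t(x-g_i)$ lies in $\mathcal E$. Its variance under $\mu_{\pi_i}$ is therefore at least $\operatorname{Var}(g_i)-\varepsilon_n$. Taking the discriminant in $t$ gives
$$\operatorname{Cov}(g_i,x-g_i)^2\le\varepsilon_n\operatorname{Var}(x-g_i)\le4\varepsilon_n(\overline V+\varepsilon_n).$$
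So the $\mathcal F_{i-1}$-conditional covariance matrix of the $i$-th increment of $(M^n,N^n)$ is, uniformly,
$$n^{-1}\big[\operatorname{diag}\big(R(\pi_i),V(\pi_i)-R(\pi_i)\big)+o(1)\big].\tag{3.2}$$

Now delete the increments for which $|g_i(X_i)|\vee|X_i|>n^{1/4}$, and recentre. By (3.1) and Doob's inequality, this changes $(M^n,N^n)$ by a process whose supremum tends to $0$ in $L^2$. The truncated martingales have increments $O(n^{-1/4})$ with conditional variances $O(1/n)$. They are tight with continuous limits by the Aldous–Rebolledo criterion [12, Theorem VI.4.13]. Their fourth moments are bounded by Rosenthal's inequality. Hence $(M^n,N^n)$ is tight and $\|M^n\|_\infty^2+\|N^n\|_\infty^2$ is uniformly integrable. The polygons $\Upsilon^n$ are uniformly Lipschitz.

Along a subsequence, $(M^n,N^n,\Upsilon^n,L/n)\Rightarrow(M,N,\Upsilon,Z)$. Let $\mathcal H$ be the filtration generated by $(M,N,\Upsilon)$. The difference quotients of $\Upsilon$ lie in $\Gamma$, so $\Upsilon$ has a progressively measurable derivative $(r,s,c)\in\Gamma$. By (3.2) and uniform integrability, the processes
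$$M,\quad N,\quad MN,\quad M^2-\int r\,dt,\quad N^2-\int s\,dt$$
are $\mathcal H$-martingales. Proposition 2.2 and (2.1) give $C_1\le Z$.

For a discrete seed, $L$ is a function of $U$. Hence, for $t<t'$ and bounded continuous $F$,
$$E\big[(N^n_{t'}-N^n_t)\,F\big(L/n,(M^n,N^n,\Upsilon^n)_{\cdot\wedge t}\big)\big]\to0.$$
It follows that $N$ is a martingale for $\mathcal H_t\vee\sigma(Z)$. ∎

This proves the inequality $\limsup\le$ in every case of Theorem 3.3. In (i), $Z$ has law $\nu$. For entropy and bits, $E[Z]\le h$ by Fatou's lemma. If $w$ has at most $e^{nh}$ atoms, the event $L>n(h+\delta)$ has probability at most $e^{-n\delta}$, so $Z\le h$.

### 3.4 The second inequality

Fix an admissible system with a budget $Z$; the budget $Z=\infty$ is always available. Adjoin an independent planar Brownian motion $\tilde W$ to the filtration, and put
$$W^1=\int r^{-1/2}1_{\{r>0\}}dM+\int1_{\{r=0\}}d\tilde W^1,\qquad W^2=\int s^{-1/2}1_{\{s>0\}}dN+\int1_{\{s=0\}}d\tilde W^2.$$
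By Lévy's theorem, $(W^1,W^2)$ is a planar $\mathcal H_t$-Brownian motion, and $W^2$ is also a Brownian motion for $\mathcal H_t\vee\sigma(Z)$. Moreover $M=\int\sqrt r\,dW^1$ and $N=\int\sqrt s\,dW^2$.

**Remark 3.5.** Replace $\gamma_t$ by $(1-\delta)\gamma_t+\delta\gamma(\mathbf 1_a)$ in the last two integrals. This gives an admissible system with cost $(1-\delta)C_1$, whose path tends to $B$ in $L^2$ as $\delta\downarrow0$. Any function of $Z$ that dominates the new cost is a budget for it.

We first pass to finitely many stages. Given $Z$, simultaneous increments of $W^1$ and $W^2$ need not be independent. We avoid this difficulty by delaying $W^1$ by one stage. Let $\Gamma_0$ be the set of averages $\frac1d\sum_{l\le d}\gamma(\pi^l)$ with $d\ge1$ and all $\pi^l$ interior. It is dense in $\Gamma$.

**Proposition 3.6.** *For each $k\ge3$ there is, on an extension of the space, a list*
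$$Z,\ \gamma^1,\xi_1,\eta_1,\ \dots,\ \gamma^k,\xi_k,\eta_k,$$
*in which $\gamma^j=(r^j,s^j,c^j)$ takes finitely many values in $\Gamma_0$, the variables $\xi_j,\eta_j$ are standard normal, and*

*(a) $\xi_j$ is independent of the vector of preceding entries other than $Z$;*

*(b) $\eta_j$ is independent of the vector of all preceding entries.*

*Let $B^k$ be the polygon with increments $k^{-1/2}(\sqrt{r^j}\xi_j+\sqrt{s^j}\eta_j)$, and put $C^k=\frac1k\sum_jc^j$. Then $\|B^k-B\|_\infty\to0$ and $C^k\to C_1$ in probability as $k\to\infty$.*

*Proof.* Write $t_j=j/k$. Add an independent normal variable $\xi_1$ to $\mathcal H_0$, and put
$$\xi_j=\sqrt k\,(W^1_{t_{j-1}}-W^1_{t_{j-2}})\quad(j\ge2),\qquad\eta_j=\sqrt k\,(W^2_{t_j}-W^2_{t_{j-1}})\quad(j\ge1).$$
Take a finite $1/k$-net of $\Gamma$ contained in $\Gamma_0$, and let $\gamma^1=\gamma^2$ be a fixed point of it. For $j\ge3$, let $\gamma^j$ be a point of the net nearest to $k\int_{t_{j-3}}^{t_{j-2}}\gamma_t\,dt$.

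For $j\ge2$, the pair $(\xi_j,\eta_{j-1})$ is a standard planar normal vector independent of $\mathcal H_{t_{j-2}}$. The other entries before $\xi_j$, apart from $Z$, are $\mathcal H_{t_{j-2}}$-measurable. This proves (a). All entries before $\eta_j$ are $\mathcal H_{t_{j-1}}\vee\sigma(Z)$-measurable, which proves (b).

Consider the step process equal to $\gamma^j$ on $(t_{j-1},t_j]$, and the one equal to $\gamma^j$ on $(t_{j-2},t_{j-1}]$. Both are adapted, and both converge to $\gamma$ in $L^1$ of time and probability by Lebesgue's differentiation theorem. The convergence statements follow from $|\sqrt x-\sqrt y|^2\le|x-y|$, Doob's inequality and the continuity of $M$ and $N$. ∎

Each stage will be realized by a block of $\ell$ rounds. Given $\gamma=(r,s,c)=\frac1d\sum_l\gamma(\pi^l)\in\Gamma_0$, extend $(\pi^l)$ periodically. Put $Q_\gamma=\bigotimes_{i\le\ell}\mu_{\pi^i}$, $R_i=\sum_{l\le i}R(\pi^l)$, and
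$$T=R_\ell^{-1/2}\sum_{i\le\ell}\psi_{\pi^i}(x_i),\qquad T'=(\ell s)^{-1/2}\sum_{i\le\ell}\psi^\perp_{\pi^i}(x_i).$$
If $s=0$, the functions $\psi^\perp_{\pi^i}$ vanish. In that case $T'$ is an independent standard normal variable, regarded as part of the block. By Proposition 2.1 and the classical CLT, under $Q_\gamma$,
$$(T,T')\Rightarrow\mathcal N(0,\mathrm{Id}_2),\qquad\sum_{i\le\ell}(x_i-m(\pi^i))=\sqrt{R_\ell}\,T+\sqrt{\ell s}\,T'.\tag{3.3}$$
The player can choose $T$ in advance by a vanishing perturbation of the mixtures.

**Proposition 3.7.** *Let $O$ be a nondegenerate interval. There are Borel maps $\tilde\pi_i(x_1,\dots,x_{i-1})\in\Sigma$, depending on $\ell$, such that the law $\tilde Q$ with kernels $\mu_{\tilde\pi_i}$ satisfies, as $\ell\to\infty$,*
$$\sup_{i,x}|\tilde\pi_i-\pi^i|\to0,\qquad\|\tilde Q-Q_\gamma(\,\cdot\,|\,T\in O)\|\to0.$$

*Proof.* Let $\xi$ be standard normal and $\varepsilon>0$. Choose a smooth function $F$, bounded together with all its derivatives and bounded away from $0$, such that
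$$E[F(\xi)]=1,\qquad E\big|F(\xi)-1_O(\xi)/\Pr(\xi\in O)\big|<\varepsilon.$$
The function $u(t,x)=\log E[F(x+\sqrt{1-t}\,\xi)]$ has bounded derivatives. It satisfies $u(0,0)=0$ and $u_t+\frac12(u_{xx}+u_x^2)=0$. Put
$$\zeta_i=\psi_{\pi^i}(x_i)/\sqrt{R_\ell},\qquad T_i=\sum_{l\le i}\zeta_l,\qquad t_i=R_i/R_\ell,\qquad a_i=u_x(t_{i-1},T_{i-1}),$$
and $\tilde\pi_i=\pi^i+a_i\theta(\pi^i)/\sqrt{R_\ell}$. For large $\ell$ this vector lies in $\Sigma$, and
$$\Lambda:=\frac{d\tilde Q}{dQ_\gamma}=\prod_{i\le\ell}(1+a_i\zeta_i).$$
Since $|\zeta_i|=O(\ell^{-1/2})$, Taylor's formula gives
$$\log F(T)-\log\Lambda=\frac12\sum_{i\le\ell}(u_{xx}+u_x^2)(t_{i-1},T_{i-1})\big(\zeta_i^2-(t_i-t_{i-1})\big)+O(\ell^{-1/2}).$$
The summands are $Q_\gamma$-martingale differences of size $O(1/\ell)$, so the right side tends to $0$ in $L^2$. As $F$ is bounded, $(F(T)-\Lambda)^+\to0$ in $L^1(Q_\gamma)$. Since $E[F(T)]\to1=E[\Lambda]$, we obtain $E|F(T)-\Lambda|\to0$. By (3.3), the total variation distance in the statement is eventually less than $\varepsilon$. Letting $\varepsilon$ tend to $0$ slowly with $\ell$ completes the proof. ∎

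**Proposition 3.8.** *Let $B$ be the path of an admissible system.*

*(i) Suppose that the system has a budget with $C_1<Z$ a.s., and that $\frac1n\log(1/w_n(U))\Rightarrow Z$ for $U\sim w_n$. Then $S_{P_n}\Rightarrow B$ for some $P_n\in\mathcal P_n(w_n)$.*

*(ii) If $E[C_1]<h$, then $S_{P_n}\Rightarrow B$ for some $P_n\in\mathcal P_n^{\rm bit}(h)$.*

*Proof.* In (ii) take $Z=\infty$. Fix $\varepsilon\in(0,1)$. By a diagonal argument, it suffices to find $P_n$ with $\limsup_nd_{BL}(S_{P_n},B)=O(\varepsilon^{1/3})$, where the implied constant depends only on the arms.

*Step 1: a finite list.* Apply Proposition 3.6 with $k$ so large that
$$\Pr(\|B^k-B\|_\infty>\varepsilon)<\varepsilon,\qquad\Pr(C^k\ge Z)<\varepsilon,\qquad2ke^{-k\varepsilon^2/(2\overline V)}<\varepsilon.$$
In (ii), require also $E[C^k]<h$.

Partition $[0,\infty]$ into finitely many intervals whose division points are not atoms of $Z$. Let $\bar Z$ be the left endpoint of the interval containing $Z$. For a fine enough partition, $\Pr(C^k\ge\bar Z)<\varepsilon$.

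Choose a step function $q$ on $\mathbb R$ whose level sets are finitely many nondegenerate intervals, with $\Pr(|\xi_1-q(\xi_1)|\ge\varepsilon/k)\le\varepsilon/k$. Put $\bar\xi_j=q(\xi_j)$ and $\bar\eta_j=q(\eta_j)$. The list
$$Y=(\bar Z,\gamma^1,\bar\xi_1,\bar\eta_1,\dots,\gamma^k,\bar\xi_k,\bar\eta_k)$$
takes finitely many values and still satisfies (a) and (b). Define $\bar B(Y)$ like $B^k$, with $\bar\xi_j,\bar\eta_j$ in place of $\xi_j,\eta_j$. Then $d_{BL}(\bar B(Y),B)=O(\varepsilon)$.

Represent all values of the $\gamma^j$ with one common period $d$. Divide the $n$ rounds into $k$ consecutive blocks of lengths $\ell=n/k+O(1)$.

*Step 2: a scheme that ignores $\bar Z$.* At stage $j$, draw $\gamma^j$ from its conditional law in $Y$, given the preceding entries other than $\bar Z$. Draw the block from $Q_{\gamma^j}$, and record $\bar\xi_j=q(T)$ and $\bar\eta_j=q(T')$. This is a strategy with an unrestricted seed; call its law $P_n^\circ$. By (a), (b) and (3.3), the recorded list converges in law to $Y$ with its first entry removed.

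Let $\bar m_i$ be the mean of the mixture used in round $i$. It ranges over a fixed finite set, and $E[X_i|\mathcal F_{i-1}]=E[\bar m_i|\mathcal F_{i-1}]$. Suppose that round $i$ is the $t$-th of its block, with $t>d$. Average the earlier rewards of the block with index congruent to $i$ modulo $d$, and round the result to this finite set. By Chebyshev's inequality, the resulting $\mathcal F_{i-1}$-measurable variable $\hat m_i$ differs from $\bar m_i$ with probability $O(1/t)$. Since $E|\bar m_i-E[\bar m_i|\mathcal F_{i-1}]|\le2E|\bar m_i-\hat m_i|$, we get
$$\sum_{i\le n}E\big|\bar m_i-E[X_i|\mathcal F_{i-1}]\big|=O(\log n).$$
We may therefore centre by $\bar m_i$.

By (3.3), the increment of $S_{P_n^\circ}$ over block $j$ is $k^{-1/2}(\sqrt{r^j}\,T+\sqrt{s^j}\,T')+o(1)$ in probability. By Donsker's theorem, the probability that the path moves more than $\varepsilon$ from its initial value in some block has upper limit at most $2ke^{-k\varepsilon^2/(2\overline V)}$. Comparing with $\bar B$ of the recorded list, we conclude that
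$$\limsup_nd_{BL}(S_{P_n^\circ},B)=O(\varepsilon).\tag{3.4}$$
By Proposition 2.3, it remains to find $P_n$ in the required class with $\limsup_n\|P_n-P_n^\circ\|\le\varepsilon$.

*Step 3: fair bits.* Choose $\delta>0$ with $E[C^k]+2\delta<h$. The law $Q_\gamma$ is produced by the strategy whose seed is the sequence of arms. For this strategy $\imath/\ell\to c$ in probability. By Proposition A.1 with $\tau=\ell(c+\delta)$, the law $Q_\gamma$ can be simulated with total variation error $o(1)$ from $\lceil\ell(c+2\delta)/\log2\rceil$ bits.

Do this in each block, with fresh bits. Simulate each draw of $\gamma^j$, and of $q(T')$ when $s^j=0$, with error $o(1)$ from $\lfloor\sqrt n\rfloor$ bits. The resulting law satisfies $\|P_n-P_n^\circ\|\to0$, and $E[L]/n\to E[C^k]+2\delta<h$. This proves (ii).

*Step 4: a scheme that draws $\bar Z$ first.* Draw $\bar Z$ before the play. At stage $j$, draw $(\gamma^j,\bar\xi_j)$ from its conditional law in $Y$ given all preceding entries. Draw the block from $Q_{\gamma^j}(\,\cdot\,|\,q(T)=\bar\xi_j)$, and record $\bar\eta_j=q(T')$. By (b) and (3.3), the recorded list converges in law to $Y$.

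In this scheme and in that of Step 2, the blocks are conditionally independent given the list. They have the same conditional laws $Q_{\gamma^j}(\,\cdot\,|\,q(T)=\bar\xi_j,\ q(T')=\bar\eta_j)$. The two laws of the rewards therefore differ by $o(1)$ in total variation.

Now replace each $Q_{\gamma^j}(\,\cdot\,|\,q(T)=\bar\xi_j)$ by the law from Proposition 3.7, drawing the arm $A_i$ from $\tilde\pi_i$. We obtain a strategy whose law $\tilde P_n$ satisfies $\|\tilde P_n-P_n^\circ\|\to0$. Its recorded list $Y_n$ still converges in law to $Y$.

Given $\bar Z=z$, this is a strategy whose seed consists of all the remaining auxiliary variables. Let $p^z$ be the density of its rewards, and $\imath$ its variable from (2.1). For a value $y$ of the list, let $\tilde p_y=\prod_if_{\tilde\pi_i}(x_i)$ be the probability density built from the kernels that $y$ prescribes. Then
$$\imath=\sum_{i\le n}\log\frac{f_{A_i}(X_i)}{f_{\tilde\pi_i}(X_i)}+\log\frac{\tilde p_{Y_n}(X)}{p^z(X)}.$$
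Given everything drawn before $A_i$, the $i$-th summand has mean $I(\tilde\pi_i)$ and bounded variance. By continuity of $I$, the sum equals $nC^k+o(n)$ in probability, with $C^k$ computed from $Y_n$. The last ratio is at most $\sum_y\tilde p_y(X)/p^z(X)$, whose conditional expectation is at most the number of values of $Y$.

Since $C^k$ and $\bar Z$ take finitely many values, there is $\delta>0$ such that $C^k<\bar Z$ implies $C^k\le\bar Z-2\delta$. Hence
$$\limsup_n\Pr\big(\imath>n(\bar Z-\delta)\big)\le\varepsilon.\tag{3.5}$$

*Step 5: the prescribed seed.* Let $\mathcal S_z$ be the set of $u$ for which $\frac1n\log(1/w_n(u))$ lies in the interval of the partition with left endpoint $z$. Then $w_n(\mathcal S_z)\to\Pr(\bar Z=z)$, and $w_n(u)\le e^{-nz}$ on $\mathcal S_z$.

For each $z$ with $\Pr(\bar Z=z)>0$, apply Proposition A.1 to the strategy of Step 4 given $\bar Z=z$. Use the weights $w_n(u)/w_n(\mathcal S_z)$, $u\in\mathcal S_z$, and $\tau=n(z-\delta)$. This assigns a pure strategy to each $u\in\mathcal S_z$. Assign arbitrary pure strategies to the remaining seeds. By (3.5), the resulting $P_n\in\mathcal P_n(w_n)$ satisfies $\limsup_n\|P_n-\tilde P_n\|\le\varepsilon$. This proves (i). ∎

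*End of the proof of Theorem 3.3.* In (i) we have $Z>0$ a.s., so Remark 3.5 lets us assume $C_1<Z$. Proposition 3.8(i) then gives the inequality $\liminf\ge$. The case "num" follows by taking $w_n$ uniform on $\lfloor e^{nh}\rfloor$ points. The case "bit" follows from Remark 3.5 and Proposition 3.8(ii).

For "ent", let $Z$ be a budget with $E[Z]\le h$, and apply Remark 3.5. For $0<\delta'<\delta h$, put
$$Z'=\delta'\Big(1+\big\lfloor\min\{(1-\delta)Z,\log|\mathcal A|\}/\delta'\big\rfloor\Big).$$
This is a finitely valued budget, strictly larger than the new cost, with $E[Z']<h$. Let the seed consist of a copy $z$ of $Z'$ and a uniform choice among $\lceil e^{nz}\rceil$ points. Then $L/n\Rightarrow Z'$, and $H(w_n)=nE[Z']+O(1)\le nh$ for large $n$. Proposition 3.8(i) applies. ∎

## 4 Comparison of the limits

### 4.1 The cost of the upper variance

The convex function $\Phi$ vanishes exactly on $\Theta_0=[\min_a\sigma_a^2,\max_a\sigma_a^2]$, so it is nondecreasing on $\Theta$. Put
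$$h^*=\Phi(\overline V)=\min\{I(\pi):V(\pi)=\overline V\},\qquad v(h)=\max\{v\in\Theta:\Phi(v)\le h\}.$$

**Corollary 4.1.** *Let $h>0$ and $\bullet\in\{\rm num,ent,bit\}$. Then $\mathbb E_h^\bullet[B_t^2]=t\,v(h/t)$ for $0<t\le1$. If $h\ge h^*$, then $\mathbb E_h^\bullet=\mathbb E^{\mathcal P_\Theta}$. If $h<h^*$, then $\mathbb E_h^\bullet$ is not the $G$-expectation of any interval.*

*Proof.* Jensen's inequality gives $t\,\Phi(E[B_t^2]/t)\le E[C_t]\le h$. The resulting bound is attained by a constant control on $[0,t]$, followed by $\gamma(\mathbf 1_a)$. If $h\ge h^*$, the constraints in Proposition 3.2 always hold. If $h<h^*$, then $\mathbb E_h^\bullet[B_t^2]/t$ equals $\overline V$ for small $t$ and is smaller at $t=1$. Under a $G$-expectation this ratio is constant. ∎

At the other end, sublinear randomness has no effect. For pure strategies and terminal values, the next statement is contained in [5].

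**Corollary 4.2.** *Let $0\le h_n\to0$. For $\varphi$ as in Theorem 3.3 and each $\bullet$,*
$$\lim_{n\to\infty}\sup_{P\in\mathcal P_n^\bullet(h_n)}E_P[\varphi(S_P)]=\mathbb E^{\mathcal P_{\Theta_0}}[\varphi].$$

*Proof.* In Proposition 3.4 we have $C_1=0$, so the law of $B$ lies in $\mathcal P_{\Theta_0}$.

For the converse, a pure strategy has centred rewards $X_i-m_{A_i}$. These are the rewards of a pure strategy for the centred arms, and all such strategies arise in this way. For centred arms the conditional means vanish, so $E_P[\varphi(S_P)]$ is affine in $P$. The supremum over pure strategies then equals the supremum over all strategies. By (1.1) it converges to $\mathbb E^{\mathcal P_{\Theta_0}}[\varphi]$. ∎

### 4.2 The third moment

By Corollary 4.1, the three limits give $B_t$ the same largest second moment. The third moment can separate them. Suppose that all arms have the same variance $\sigma^2>0$, and put
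$$\kappa=\sup_{I(\pi)>0}\frac{V(\pi)-\sigma^2}{I(\pi)},\qquad R_*=\max_aR(\mathbf 1_a)\in[0,\sigma^2].$$
Here $V(\pi)-\sigma^2=\sum_a\pi_a(m_a-m(\pi))^2$. So (2.2) and the inequality $2\varrho\le\mathrm{KL}$ give $0<\kappa\le4K$.

**Theorem 4.3.** *If all arms have variance $\sigma^2>0$, then as $h\downarrow0$,*
$$\frac{\mathbb E_h^{\rm num}[B_1^3]}{3\kappa h}\to\frac{\sigma}{\sqrt{2\pi}},\qquad\frac{\mathbb E_h^{\rm ent}[B_1^3]}{3\kappa h\sqrt{2\log(1/h)}}\to\sqrt{R_*},\qquad\frac{\mathbb E_h^{\rm bit}[B_1^3]}{3\kappa h\sqrt{2\log(1/h)}}\to\sigma.$$

*Proof.* In an admissible system put $D=\langle B\rangle_1-\sigma^2$. Then $0\le D\le\min(\kappa C_1,\overline V)$, and Itô's formula gives
$$E[B_1^3]=3E[B_1\langle B\rangle_1]=3E[B_1D].$$
For the lower bounds, fix $\hat\pi\in\Sigma$ with $\hat\kappa=(V(\hat\pi)-\sigma^2)/I(\hat\pi)$ close to $\kappa$, and an arm $a$ with $R(\mathbf 1_a)=R_*$. Work in the filtration of a planar Brownian motion $(W^1,W^2)$. Given $t<1$ and $F\in\mathcal H_t$, use the control $\gamma(\hat\pi)$ on $(t,1]\times F$ and $\gamma(\mathbf 1_a)$ elsewhere. Then
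$$C_1=(1-t)I(\hat\pi)1_F,\qquad E[B_1^3]=3\hat\kappa E[B_tC_1].\tag{4.1}$$

*The first limit.* If $C_1\le h$, then $B_1$ is a Brownian motion stopped before time $\sigma^2+\kappa h$. Hence
$$E[B_1D]\le\kappa hE[B_1^+]\le\kappa h\sqrt{(\sigma^2+\kappa h)/(2\pi)}.$$
For the matching lower bound, take $t=1-h/I(\hat\pi)$ and $F=\{B_t>0\}$ in (4.1), and finally let $\hat\kappa\to\kappa$.

*The other two upper bounds.* Put $(Y,\beta)=(M,R_*)$ for "ent" and $(Y,\beta)=(B,\sigma^2)$ for "bit". In the first case $E[N_1^2|Z]\le\overline V$, because $Z$ is a budget. Therefore
$$|E[N_1D]|\le\kappa E[Z|N_1|]\le\kappa h\overline V^{1/2}.$$
In both cases it remains to bound $E[Y_1D]$, given $E[C_1]\le h$.

Fix $\varepsilon>0$. The functions $R,V,I$ are continuous, and $I$ vanishes only at the vertices. So there is $b>0$, depending only on $\varepsilon$ and the arms, such that $d\langle Y\rangle_t\le(\beta+\varepsilon)\,dt+b\,dC_t$. Let $\tau=\inf\{t:C_t\ge\varepsilon/b\}\wedge1$. Then $\Pr(\tau<1)\le bh/\varepsilon$, and so
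$$E[(Y_1-Y_\tau)D]\le\overline V^{3/2}\Pr(\tau<1)=O(h).$$
Also $\langle Y\rangle_\tau\le\beta':=\beta+2\varepsilon$, which gives $\Pr(Y_\tau>x)\le e^{-x^2/(2\beta')}$ for $x>0$. With $y=\sqrt{2\beta'\log(1/h)}$,
$$E[Y_\tau D]\le yE[D]+\overline V\,E[(Y_\tau-y)^+]\le\kappa hy+O(h).$$
Let $h\downarrow0$ and then $\varepsilon\downarrow0$.

*The other two lower bounds.* If $\beta=0$, a constant control suffices. Otherwise fix $0<t<1$ and take $F=\{Y_t>y\}$ in (4.1), with $y$ chosen so that $E[C_1]=h$. Then $y\sim\sqrt{2\beta t\log(1/h)}$.

For "ent", the event $F$ depends only on $W^1$. Hence $Z=C_1$ is a budget and $E[N_tC_1]=0$. In both cases, (4.1) gives
$$E[B_1^3]=3\hat\kappa E[Y_tC_1]\ge3\hat\kappa hy.$$
Let $h\downarrow0$, then $t\uparrow1$ and $\hat\kappa\to\kappa$. ∎

**Remark 4.4.** Suppose that $0<R_*<\sigma^2$ and that $h$ is small. The three values in Theorem 4.3 are then strictly ordered. Admissible paths have uniformly bounded fourth moments, so the strict order persists for a bounded truncation of $B_1^3$. Theorem 3.3 applies to this truncation.

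## 5 Applications and examples

### 5.1 The two-armed bandit

Let $\mathcal A=\{0,1\}$, $\pi=(1-p,p)$ and $\Delta=m_1-m_0\ne0$. Then
$$V(p)=(1-p)\sigma_0^2+p\sigma_1^2+p(1-p)\Delta^2.$$
Thus $h^*>0$ exactly when $\Delta^2>|\sigma_1^2-\sigma_0^2|$, and in that case
$$h^*=I(p^*),\qquad p^*=\frac12+\frac{\sigma_1^2-\sigma_0^2}{2\Delta^2}.$$

Section 5.1 of [10] states the limit with upper variance $\overline V$ for strategies that depend on past actions and rewards. When $h^*>0$, that statement needs private randomization. By Corollary 4.2, strategies determined by the history have upper variance $\sigma_0^2\vee\sigma_1^2$. By Corollary 4.1, the limit with $\overline V$ is recovered exactly when the rate of private randomness is at least $h^*$.

For two arms, the span in Proposition 2.1 is generated by $1$ and the score $(f_1-f_0)/f_p$. Hence $R$ is the Cramér–Rao bound:
$$R(p)=\Delta^2\Big/\int\frac{(f_1-f_0)^2}{f_p}\,d\lambda,\qquad0<p<1.$$
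As $p\downarrow0$, the integral tends to $\chi^2(\mu_1\|\mu_0)$, by Fatou's lemma and the inequality $f_p\ge(1-p)f_0$. So $R_*$ is a Chapman–Robbins bound [4]:
$$R_*=\frac{\Delta^2}{\min\{\chi^2(\mu_1\|\mu_0),\ \chi^2(\mu_0\|\mu_1)\}}.\tag{5.1}$$

### 5.2 Examples

**Example 5.1 (Bernoulli arms).** Suppose that all rewards lie in $\{0,1\}$. The identity is then the only element of $\mathcal E$, so $R=V$ and $N=0$. Hence $Z=C_1$ is always a budget, and $\mathbb E_h^{\rm ent}=\mathbb E_h^{\rm bit}$. For the constant arms $0$ and $1$ we have $h^*=\log2$.

**Example 5.2 (mirror-image arms).** Suppose that $\mu_1$ is a reflection of $\mu_0$, with common variance $\sigma^2$. Let $\bar\mu=(\mu_0+\mu_1)/2$ and $y=2p-1$. The mixture with weight $p$ has density $1+y(f_1-f_0)$ with respect to $\bar\mu$. The function $f_1-f_0$ has a symmetric law under $\bar\mu$. Expanding $(1+x)\log(1+x)$ gives
$$I(p)=\sum_{j\ge1}\frac{1-y^{2j}}{2j(2j-1)}\int(f_1-f_0)^{2j}\,d\bar\mu\ \ge\ (1-y^2)\,I(1/2).$$
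Also $V(p)=\sigma^2+(1-y^2)\Delta^2/4$. It follows that $h^*=I(1/2)$, the Jensen–Shannon divergence of the arms, and that
$$\Phi(v)=\frac{v-\sigma^2}{\kappa},\qquad\kappa=\frac{\Delta^2}{4h^*}.$$
By Proposition 3.2, $\mathbb E_h^{\rm num}$ is obtained from the $G$-expectation in (1.1) by imposing $\langle B\rangle_1\le\sigma^2+\kappa h$. Imposing $E[B_1^2]\le\sigma^2+\kappa h$ instead gives $\mathbb E_h^{\rm bit}$.

**Example 5.3 (Gaussian arms).** For $\mathcal N(0,1)$ and $\mathcal N(\Delta,1)$, Example 5.2 gives $\kappa$, and (5.1) gives
$$R_*=\frac{\Delta^2}{e^{\Delta^2}-1}\in(0,1).$$
Theorem 4.3 now yields (1.2). By Remark 4.4, the three ways of measuring randomness give three different central limit theorems for all small $h>0$.

## Appendix: Soft covering with unequal weights

The following is the usual random coding argument [17, 11, 6], written for unequal weights.

**Proposition A.1.** *Consider a strategy with law $P$, with pure laws $P_u$ of density $p_u$, and with $\imath$ as in (2.1). Let $(b_j)$ be a finite or countable probability vector with all $b_j\le b$, and let $\tau\in\mathbb R$. Then there are seed values $u_j$ such that*
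$$\Big\|\sum_jb_jP_{u_j}-P\Big\|\le\Pr(\imath>\tau)+\tfrac12\sqrt{be^\tau}.$$

*Proof.* Write $p_u=p_u'+p_u''$, where $p_u'=p_u1_{\{p_u\le e^\tau p\}}$. Let $U_j$ be independent copies of the seed. For each $x$,
$$\operatorname{Var}\Big(\sum_jb_jp'_{U_j}(x)\Big)\le b\,E[p_U'(x)^2]\le be^\tau p(x)^2.$$
So the expected $L^1$-distance of $\sum_jb_jp'_{U_j}$ from its mean is at most $\sqrt{be^\tau}$. For $\sum_jb_jp''_{U_j}$, the corresponding distance is at most $2E\int p_U''\,d\lambda^{\otimes n}=2\Pr(\imath>\tau)$. The two means add up to $p$, and total variation is half the $L^1$-distance. Some realization of $(U_j)$ therefore satisfies the bound. ∎
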